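# Converged Runs Can Give Node-Wise Thompson Sampling Linear Regret on Cyclic Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization over function networks usually fits one Gaussian process (GP) to each node. Kudva and Paulson recently bounded the Bayesian regret of Thompson sampling (TS) on acyclic networks and argued that the bound extends to networks with weak loops. We study how far this extension can go when the data are converged runs of the network.

For every loop gain $b\in(0,1/2]$, we construct a three-node network with $n+1$ designs and a correctly specified prior on which node-wise TS, started from a random initial design, has linear regret up to horizon $e^{\Omega(bn)}$. For noise-free data and nondegenerate priors conditioned to be contractive, we prove an upper bound whose exponent has the same order. A noise-free example with continuous designs has linear regret at every horizon. Finally, for a Matérn 5/2 node in a contractive loop with a known, smooth, invertible feedback law, the loop gain learned from dense noise-free runs converges to one, whatever the true gain. These results do not apply when the algorithm chooses the node inputs itself.

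## 1. Introduction

Many simulators consist of units that pass intermediate results to one another. Bayesian optimization of function networks [2] exploits this structure by fitting a GP to the recorded inputs and outputs of each unit. For acyclic networks, regret upper bounds [3, 4] and minimax lower bounds [4] are available. Process models often contain recycle streams, however, which has led to methods for cyclic networks [1, 5].

The BONSAI paper [1] gives a finite-time analysis for this case. It extends the Bayesian analysis of TS (see [6, 7]) to acyclic networks in which one evaluation reveals every node output. A corollary then asserts the same bound for cyclic networks, provided the steady state is unique and a sensitivity matrix has spectral radius below one. Stronger loops and the max-min problem are left open.

In this work, we show that the obstacle appears much earlier, at arbitrarily weak loops. In a converged run, the input of a node on a loop depends on that node's own function. GP regression ignores this dependence, so the fitted model is not the posterior. The error from one run is small, but it accumulates over distinct designs.

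The underlying mechanism is classical. It is Haavelmo's simultaneity bias [8], and closed-loop identification has long known that an estimator can return the inverse of the controller [9, Ch. 10]. Mooij et al. [10] include the correcting Jacobian term in nonlinear cyclic models with additive noise, and [11] studies neural surrogates trained on closed-loop logs. Phan et al. [12] show that suitably perturbed posteriors can give TS linear regret. The classical bias comes from random disturbances that circulate in the loop. Here the simulator is deterministic, the prior is correct, and the update is ordinary GP regression. The variation of the unknown function across designs acts as the disturbance. To our knowledge, neither the regret this causes nor the limit in item 4 was known.

Our contributions are:

1. A finite-design example, with or without observation noise, where node-wise TS has regret at least $T/1000$ for exponentially long. The bound of [1], evaluated with constants valid with probability $1-T^{-10}$, would give $O(\sqrt T\log^3T)$.
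2. An upper bound with the same order of exponent, for noise-free, nondegenerate, contractive networks on any graph.
3. A fixed-prior, noise-free example with linear regret at all horizons, even if the sampling variance is inflated by a factor $o(t/\log t)$.
4. A proof that the default kernel of [1] learns loop gain one from dense noise-free runs of a contractive loop with one unknown node and smooth invertible feedback.

Section 2 defines the problem, Section 3 presents the examples and results, and Section 4 concludes. Formal statements and proofs are in Appendices A and B.

## 2. Problem Description

A function network has nodes $h_k=f_k(x,H_{J(k)})$, $k=1,\dots,K$, where $x\in\mathcal X$ is the design and $J(k)$ lists the parents of node $k$. We write this as $H=F(x,H)$, denote the solution by $H^\star(x)$, and maximize $g(x)=H^\star_K(x)$. This is the nominal case of the max-min problem in [1], so our lower bounds apply to that problem too. The $f_k$ have independent GP priors, and known terms enter as prior means.

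A **converged run** at $x_t$ gives node $k$ the data point
$$z_{t,k}=(x_t,H^\star_{J(k)}(x_t)),\qquad y_{t,k}=f_k(z_{t,k})+\epsilon_{t,k},$$
with independent $\epsilon_{t,k}\sim\mathcal N(0,\sigma^2)$. The **node-wise posterior** is the product of the usual GP regression posteriors for these data. **Node-wise TS** draws a network from it and performs a converged run at that network's best design. This is the algorithm analyzed in Appendix B of [1].

The Bayesian cumulative regret, counted after any initial design, is
$$\mathrm{BCR}_T=\mathbb E\sum_{t=1}^T\Big(\max_x g(x)-g(x_t)\Big).$$

Assumption (A4) of [1] asks that every posterior mean of node $k$ be $L_{k\leftarrow j}$-Lipschitz in parent $j$. Let $A_{kj}=\sum_{i\in J(k)}L_{k\leftarrow i}^2$ for $j\in J(k)$, and $A_{kj}=0$ otherwise. For spectral radius $\rho(A)<1$, the bound asserted there is
$$\mathrm{BCR}_T\le\kappa\sqrt{2C_1L_{\rm net}(1+\log|\mathcal X|)\,T\gamma_T^{\rm sum}}.\tag{1}$$
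Here $L_{\rm net}=\|e_K^\top(I-A)^{-1}\|_\infty$, $C_1=2/\log(1+\sigma^{-2})$, and $\gamma_T^{\rm sum}$ is the sum of the nodes' maximum information gains. The constant $\kappa$ is the sub-Gaussian constant of the standardized sampled objective.

## 3. Limits of Learning from Converged Runs

### 3.1 Regret on finite design spaces

Let $0<b\le1/2$ and $\mathcal X=\{0,1,\dots,n\}$. Let $a,\xi_1,\eta_1,\dots,\xi_n,\eta_n$ be independent standard normal variables, and put $\xi_0=0$. Consider
$$h_1=\xi_x+ah_2,\qquad h_2=\begin{cases}\sqrt b\,\eta_x-bh_1,&x\ge1,\\ 1,&x=0,\end{cases}\qquad h_3=h_1\mathbf 1\{x=0\}.\tag{2}$$
Design $0$ opens the loop and has value $a$. Every other design closes the loop, with gain of magnitude $|a|b$, and has value $0$.

Closed-loop runs push the fitted slope of node 1 toward $(a-1)/(1+b)$. This bias is about one prior standard deviation however small $b$ is. The algorithm can therefore become confident that $a<0$ when in fact $a>0$.

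**Theorem** (Informal). *On network (2), with $\sigma\le1$ and $n$ random initial runs, node-wise TS has linear regret up to horizon $e^{\Omega(bn)}$. Conversely, take noise-free data, $|g|\le1$, and nondegenerate priors. Condition the truth and the samples to have derivatives bounded by a matrix $B$ with $\rho(B)<1$. Then, on any graph,*
$$\mathrm{BCR}_T\le4|\mathcal X|e^{2\Lambda|\mathcal X|},\qquad\Lambda=-\log\det(I-B).$$
*For $0<\Lambda\le\log2$, the exponent is optimal up to a constant factor.*

Acyclic graphs have $\Lambda=0$, and a single loop of gain $b$ has $\Lambda=-\log(1-b)$. Thus the quantity that governs the worst case is the loop gain multiplied by the number of designs. See Theorems 1 and 2.

**Remark 1.** Network (2) has a finite design space and an almost surely unique steady state. Its sampled objective is Gaussian, so $\kappa=1$. It departs from the setting of [1] in two ways.

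First, its priors are not all centered and stationary, although the proofs in [1] use neither property. Second, (A4) holds with high probability (Corollary 1) rather than surely. We therefore do not contradict the cyclic corollary if (A4) is read as a sure statement with deterministic constants.

That reading is very restrictive. After one noisy observation, a centered GP with kernel $\Sigma$ has posterior mean equal to an unbounded random multiple of $\Sigma(\cdot,z_1)$. It has no deterministic Lipschitz constant unless $\Sigma(\cdot,z_1)$ ignores the parents.

**Remark 2.** Algorithm 1 of [1] evaluates each node at the *sampled* steady state. Those inputs are chosen from past data, so the node-wise posterior is exact and our lower bounds do not apply.

The contrast is visible on (2) with $\sigma\le1$. Let $m_t$ and $v_t$ be the posterior mean and variance of $a$ before round $t$. With such queries, the expected regret of that round is
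$$\mathbb E[(\hat a_t-m_t)\mathbf 1\{x_t=0\}]\le\big(\mathbb E[v_t\mathbf 1\{x_t=0\}]\big)^{1/2}.$$
After $j$ evaluations of design $0$ we have $v_t\le1/(1+j)$. Hence $\mathrm{BCR}_T\le\sqrt{T(1+\log T)}$.

### 3.2 Regret under a fixed prior

The failure does not depend on an initial design or on tied designs. Let $x=(s,v)$, with $s$ on the circle and a feed rate $v\in[0,1]$, and consider
$$h_1=\xi(s)+ah_2,\qquad h_2=v+\sqrt b\,\eta(s)-bh_1,\qquad h_3=\tanh h_1.\tag{3}$$
Here $0<b\le1/2$, and $a\sim\mathcal N(0,1)$, $\xi$ and $\eta$ are independent. The processes $\xi,\eta$ are centered stationary GPs with $C^1$ paths. They share a kernel whose Fourier coefficients are all positive, such as $\exp(\cos(s-s')-1)$.

**Theorem** (Informal). *On network (3) with noise-free data, node-wise TS has $\mathrm{BCR}_T\ge cT$ for some $c>0$ and all $T$.*

With positive probability, the algorithm never turns on a feed that would improve the objective. See Theorem 3.

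### 3.3 The loop gain learned by the default kernel

The preceding examples are affine in the loop variable. Now take a node with the stationary Matérn 5/2 prior used by default in [1], and close a known feedback law around it:
$$y=f(x,u),\qquad u=R(x,y).\tag{4}$$
An example is $R=\varepsilon\tanh y$, whose true loop gain is of order $\varepsilon$.

**Theorem** (Informal). *Let $R$ be smooth and bounded, with a component whose $y$-derivative never vanishes. Almost surely, if the true loop is a contraction, dense noise-free runs on $[0,1]^d$ make the node-wise posterior of the loop gain concentrate at $1$, uniformly over designs.*

The steady-state surface is as rough as a GP sample path, while functions in the kernel's Hilbert space are smoother. Such a function can vanish on the surface only if its derivative in the feedback direction vanishes too. The inverse of the feedback law fits the data exactly, so the fitted model must take on its slope.

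Consequently, no constants satisfying (A4) along such a sequence have $\rho(A)<1$ (Theorem 4). When $x$ and $u$ are scalar, the samples also acquire spurious steady states (Corollary 2).

## 4. Conclusion

A small loop gain does not protect node-wise TS when its data are converged runs. In the noise-free contractive class studied here, with $\Lambda\le\log 2$, the worst-case total regret is $e^{\Theta(\Lambda|\mathcal X|)}$ once $\Lambda|\mathcal X|$ exceeds a large multiple of $\log|\mathcal X|$. Restoring the Jacobian factor of Lemma 2 reduces it to at most $4|\mathcal X|$. Choosing node inputs in advance also removes the bias.

We have not optimized constants or measured the effect at practical budgets. Two questions remain open: a matching upper bound with observation noise, and the limiting gain when several Matérn nodes share a loop.

## Appendix A. Regret Analysis

### A.1 Problem setup and notation

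Network (2) with $x\ge1$ and network (3) with $v=0$ share the loop
$$h_1=\xi+ah_2,\qquad h_2=\sqrt b\,\eta-bh_1.\tag{5}$$
After grouping or whitening the data, the regression at node 1 models its observations as $y_i=au_i+e_i$, with fixed inputs $u_i$ and independent $e_i\sim\mathcal N(0,1/w_i)$. Its posterior for $a$ is then
$$\mathcal N\Big(m,\frac1{1+Q}\Big),\qquad Q=\sum_iw_iu_i^2,\qquad m=\frac{\sum_iw_iu_iy_i}{1+Q}.\tag{6}$$
Hats denote sampled quantities.

### A.2 Assumptions for the upper bound

**(B1) Finite, noise-free setting.** The set $\mathcal X$ is finite and $\sigma=0$. The node priors are independent GPs whose paths are $C^1$ in the parent outputs. Any initial design is independent of the network.

**(B2) Contraction.** A nonnegative matrix $B$ has $\rho(B)<1$. The event $\mathcal C$ that $|\partial f_k/\partial h_j|\le B_{kj}$ everywhere has positive probability, and $|g|\le1$ on $\mathcal C$. The true network and the samples are both conditioned on $\mathcal C$.

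**(B3) Nondegeneracy.** At each design, each node is either known (deterministic) or unknown. For any choice of one state per design satisfying the known equations, the values of the unknown node functions at these states have a nonsingular joint covariance matrix.

On $\mathcal C$, the map $F(x,\cdot)$ is a contraction in a weighted maximum norm, so its fixed point is unique.

### A.3 Supporting lemmas

The first lemma is the classical simultaneity calculation [8] in our parametrization.

**Lemma 1 (Apparent slope).** *Put $\zeta=(\eta-\sqrt b\,\xi)/\sqrt{1+b}$ and $\omega=(\xi+\sqrt b\,\eta)/\sqrt{1+b}$. These are independent copies of $\xi$, independent of $a$. The solution of (5) satisfies*
$$h_2=\frac{\sqrt{b(1+b)}}{1+ab}\,\zeta,\qquad h_1=a^\dagger h_2+\frac{\omega}{\sqrt{1+b}},\qquad a^\dagger=\frac{a-1}{1+b}.$$

*Proof.* The pair $(\zeta,\omega)$ is an orthogonal transformation of $(\xi,\eta)$. Eliminating $h_1$ from (5) gives the formula for $h_2$. Then
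$$\xi=\frac{\omega-\sqrt b\,\zeta}{\sqrt{1+b}}=\frac{\omega}{\sqrt{1+b}}-\frac{1+ab}{1+b}h_2.$$
Adding $ah_2$ gives the formula for $h_1$. ∎

The posterior-sampling identity in [1] requires samples from the exact posterior. The next lemma identifies what the node-wise posterior omits. It is the noise-free analogue of the likelihood in [10].

**Lemma 2 (Exact posterior).** *Assume (B1)–(B3), and let $S$ be the set of designs run so far. Let $\Pi$ be the exact posterior and $\widehat\Pi$ the node-wise posterior conditioned on $\mathcal C$. Almost surely,*
$$\frac{d\Pi}{d\widehat\Pi}\propto\prod_{x\in S}\det\big(I-D_HF(x,H^\star(x))\big),\qquad\frac{d\Pi}{d\widehat\Pi}\le e^{2\Lambda|S|}.$$

*Proof.* First fix $S$ in advance. At design $x$, let $y_x$ collect the outputs of the unknown nodes. By contraction and the implicit function theorem, the known equations determine the full state as a deterministic $C^1$ function $H_x(y_x)$. Define
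$$\Psi(y)=\big(y_x-F_{\rm unknown}(x,H_x(y_x))\big)_{x\in S}.$$
Under the unconditioned prior, $\Psi$ is a $C^1$ Gaussian field with nonsingular marginals.

For such a field, jointly Gaussian with $f$, the weighted Kac–Rice formula states
$$\mathbb E\sum_{y:\Psi(y)=0}\varphi(y,f)=\int\mathbb E\big[\varphi(y,f)\,|\det\Psi'(y)|\;\big|\;\Psi(y)=0\big]\,p_{\Psi(y)}(0)\,dy.$$
For bounded continuous $\varphi$ and $y$ restricted to a compact set, this is [13, Theorem 6.4]. Its hypothesis that the zeros are almost surely nondegenerate follows from [14, Proposition 2.1]. Both sides define measures, so the formula extends to all measurable $\varphi\ge0$.

Insert $\mathbf 1_{\mathcal C}$ into $\varphi$. On $\mathcal C$ the only zero of $\Psi$ is the observed vector. Gaussian conditioning on $\Psi(y)=0$ is exactly node-wise regression. Hence $\Pi$ is the regression posterior reweighted by $\mathbf 1_{\mathcal C}|\det\Psi'(y)|$. In particular, $\widehat\Pi$ is almost surely well defined.

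By the Schur complement formula, $\det\Psi'(y)$ equals the stated product divided by a factor involving only known nodes. That factor cancels on normalization. For adaptively chosen designs, the event that a given sequence was selected depends only on the states at those designs and on independent randomization. Conditioning on it changes nothing.

Finally, if $|M|\le B$ entrywise, then
$$|\log\det(I-M)|=\Big|\sum_{r\ge1}\frac{\operatorname{tr}M^r}{r}\Big|\le\sum_{r\ge1}\frac{\operatorname{tr}B^r}{r}=\Lambda.$$
The product and its normalizing constant therefore both lie in $[e^{-\Lambda|S|},e^{\Lambda|S|}]$. ∎

### A.4 Main theorems for finite $\mathcal X$

**Theorem 1.** *Consider (2) with $0\le\sigma\le1$. Initialize node-wise TS with converged runs at $n$ independent uniform designs, and break ties by lowest index. Then*
$$\mathrm{BCR}_T\ge T/1000\qquad\text{for }1\le T\le\tfrac18e^{bn/4096}.$$
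*The same holds if the prior and the samples are conditioned on $|a|\le1$.*

*Proof.* The range of $T$ is empty unless $bn\ge4096\log8$, so assume this. Let $S_0$ be the set of initial designs, and let $\mathcal G$ be the event
$$a\in[\tfrac14,\tfrac12],\qquad0\notin S_0,\qquad\sum_{x\in S_0}\zeta_x^2\ge n/8.$$

The first condition has probability at least $0.09$ under either prior. The second has probability at least $1/e$. Given the second, $|S_0|\le n$ has mean at least $(1-1/e)n\ge5n/8$, so $|S_0|\ge n/4$ with probability at least $1/2$. The bound $\mathbb P(\chi_N^2\le N/2)\le e^{-N/16}$ then gives the third condition with probability at least $1/2$. Thus $\mathbb P(\mathcal G)\ge0.09/(4e)$.

Consider an auxiliary process that draws samples as the algorithm does but always runs design $1$ after initialization. Condition on $a$, $\zeta$ and the initial design, and suppose $\mathcal G$ holds. At any given round, the number $n_x$ of runs at each design is now fixed.

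Formula (6) applies with one term per visited design. Here $u_x=h_2(x)$, $y_x$ is the average observation, and $w_x=(1+\sigma^2/n_x)^{-1}\ge1/2$. Lemma 1 gives $u_x^2\ge b\zeta_x^2/2$, so
$$Q\ge bn/32\ge3.$$
It also shows that $m$ is conditionally Gaussian, with
$$\mathbb E m=\frac{a^\dagger Q}{1+Q}\in[-\tfrac34,-\tfrac14],\qquad
\operatorname{Var}m=\frac{\sum_xw_x^2u_x^2\big(\frac1{1+b}+\frac{\sigma^2}{n_x}\big)}{(1+Q)^2}\le\frac1{1+Q}.$$

Each of the events $|m-\mathbb Em|\ge1/8$ and $|\hat a-m|\ge1/8$ therefore has probability at most $2e^{-Q/128}$. Hence
$$\mathbb P\{\hat a\notin(-1,0)\}\le4e^{-bn/4096}.$$
For any given data, conditioning the sample on $|\hat a|\le1$ only lowers the probability of this event.

By a union bound, all $T$ sampled slopes lie in $(-1,0)$ with probability at least $1/2$. The algorithm then coincides with the auxiliary process and loses $a\ge1/4$ in every round. So
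$$\mathrm{BCR}_T\ge\frac{0.09}{4e}\cdot\frac12\cdot\frac T4\ge\frac T{1000}.\qquad∎$$

**Corollary 1.** *For large $T$, take the Gaussian prior, $\sigma=1$, $b=1/\log T$ and $n=\lceil4096\log(8T)/b\rceil$. Then $\mathrm{BCR}_T\ge T/1000$. With probability at least $1-T^{-10}$, all values of $h_2$ lie in a fixed bounded interval, and (A4) holds through round $T$ with deterministic constants for which*
$$\rho(A)=O(1/\sqrt{\log T}),\qquad L_{\rm net}=O(\log T).$$
*With these constants, and information gain computed on that interval, the right side of (1) is $O(\sqrt T\log^3T)$.*

*Proof.* Index the noise by design and repetition number. The algorithm selects only designs $0$ and $1$. Given the initial design, there are thus at most $(T+1)^2$ possible vectors of run counts.

Fix one such vector. Design $0$ enters (6) with $u_0=1$ and $w_0=n_0$. Given $a$ and $\zeta$, the variable $m$ is Gaussian with variance at most $1$, and its mean has magnitude at most $\max(|a|,|a^\dagger|)\le|a|+1$. A union bound shows that, with the stated probability, $|a|$, all $|\zeta_x|$ and all these $|m|$ are at most some $L=O(\sqrt{\log T})$, with $L\ge1$.

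We may therefore take $A_{12}=L^2$, $A_{21}=b^2$ and $A_{31}=1$. This gives $\rho(A)=Lb$ and $L_{\rm net}=L^2/(1-L^2b^2)$. Lemma 1 gives $|h_2|=O(1)$. On this range the kernels are bounded and have rank at most $n+1$, so $\gamma_T^{\rm sum}=O(n\log T)=O(\log^3T)$. ∎

**Theorem 2.** *Under (B1)–(B3), node-wise TS satisfies $\mathrm{BCR}_T\le4|\mathcal X|e^{2\Lambda|\mathcal X|}$ for all $T$. TS with the exact posterior satisfies $\mathrm{BCR}_T\le4|\mathcal X|$. For every $0<\Lambda\le\log2$ and $|\mathcal X|\ge2$, some such network and initial design give node-wise TS*
$$\sup_T\mathrm{BCR}_T\ge10^{-3}\big\lfloor\tfrac18e^{\Lambda|\mathcal X|/16384}\big\rfloor.$$

*Proof.* Fix a round, and let $S$ be the set of designs already run. Let $E$ be the set of networks in which some design outside $S$ is strictly better than all designs in $S$. Let $p_t$ be the conditional probability of running a new design, so $p_t\ge\widehat\Pi(E)$.

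Every observed state is a fixed point of the sample. By uniqueness, the sampled and true objectives agree on $S$. A repeated design is therefore best within $S$, and it is optimal unless the true network lies in $E$.

By Lemma 2, the conditional expected regret of the round is at most
$$2p_t+2\Pi(E)\le2(1+e^{2\Lambda|\mathcal X|})p_t.$$
Since $\mathbb E\sum_tp_t\le|\mathcal X|$, the first claim follows. For exact TS we have $p_t\ge\Pi(E)$, which gives the second.

For the last claim, use (2) with $b=1-e^{-\Lambda}$, $B_{12}=B_{31}=1$ and $B_{21}=b$, and all other entries zero. Then $\mathcal C=\{|a|\le1\}$, assumptions (B1)–(B3) hold, and $bn\ge\Lambda|\mathcal X|/4$. Apply Theorem 1. ∎

### A.5 Main theorem for a fixed prior

**Theorem 3.** *Run node-wise TS on (3) with $\sigma=0$ and no initial data. In round $t$, multiply the posterior covariance by a deterministic factor $\beta_t\ge1$, where $\beta_t=o(t/\log t)$. Then $\mathrm{BCR}_T\ge cT$ for all $T$, with $c>0$ depending on $b$, the kernel and $(\beta_t)$.*

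*Proof.* Solving (3) gives
$$h_1=\frac{\xi(s)+a\sqrt b\,\eta(s)+av}{1+ab}.\tag{7}$$
The algorithm thus picks $v=0$ whenever $\hat a_t\in(-1,0)$. Consider the auxiliary process that picks $s_t$ as the algorithm does but always uses $v=0$.

We first show that the $s_t$ are almost surely distinct. By (7), $s_t$ is a critical point of $\hat\xi+\hat a_t\sqrt b\,\hat\eta$. Given the data, $\hat a_t$ and $\hat\eta$, the derivative $\hat\xi'(s_i)$ at an earlier design is Gaussian with positive variance. Indeed, this derivative and the earlier point evaluations are linearly independent functionals on trigonometric polynomials, and all Fourier coefficients of the kernel are positive. So no earlier design is a critical point.

Now whiten the data by the inverse Cholesky factor of the kernel matrix at $s_1,s_2,\dots$. Let $\zeta_i,\omega_i$ be the whitened values of $\zeta,\omega$. Given $a$ and all sampling randomness, each $s_t$ is a function of earlier values of $\zeta$ and $\omega$. Hence the $\zeta_i,\omega_i$ are independent standard normal variables, independent of $a$ and of the sampling randomness.

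By Lemma 1, formula (6) holds with
$$w_i=1,\qquad u_i=\frac{\sqrt{b(1+b)}}{1+ab}\zeta_i,\qquad y_i=a^\dagger u_i+\frac{\omega_i}{\sqrt{1+b}}.$$
Write $m_t,Q_t$ for its values before round $t$. By the strong law, $m_t\to a^\dagger$ and $Q_t/t$ tends to a positive limit.

We can write $\hat a_t=m_t+Z_t\sqrt{\beta_t/(1+Q_t)}$, where the independent standard normals $Z_t$ are part of the sampling randomness. Given $a$ and all $\zeta_i,\omega_i$, the events $\{\hat a_t\notin(-1,0)\}$ are independent, with probabilities $q_t<1$. If $a\in[1/4,1/2]$, then $a^\dagger\in[-3/4,-1/3]$, and eventually
$$q_t\le2\exp\big(-Q_t/(128\beta_t)\big).$$
This is summable, so $\prod_t(1-q_t)>0$.

Thus there is an event $\mathcal G$ of positive probability on which $a\ge1/4$ and the algorithm uses $v=0$ forever. On $\mathcal G$, equation (7) gives $\Delta=\max_sg(s,1)-\max_sg(s,0)>0$. Take $c=\mathbb E[\Delta\mathbf 1_{\mathcal G}]$. ∎

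## Appendix B. Analysis of the Learned Loop Gain

### B.1 Problem setup and assumptions

In (4), let $\mathcal X=[0,1]^d$. Let $R:\mathbb R^{d+1}\to\mathbb R^p$ be known, bounded and $C^\infty$, with $\partial_yR_1\ne0$ everywhere. Let $f$ be a centered GP on $\mathbb R^{d+p}$ with a Matérn 5/2 kernel $\Sigma$ and fixed hyperparameters.

Write $\phi^R(x,y)=\phi(x,R(x,y))$. Let $h(x)$ be the smallest solution of $y=f^R(x,y)$, which exists because $R$ is bounded. Define
$$\mathcal E=\Big\{\sup_{x\in\mathcal X,\,y\in\mathbb R}|\partial_yf^R(x,y)|<1\Big\},\qquad\lambda_x(\phi)=\partial_y\phi^R(x,h(x)).$$
Thus $\lambda_x(\phi)$ is the loop gain at the true steady state when the node function is $\phi$. For $R=\varepsilon\tanh y$, we have $\mathbb P(\mathcal E)\to1$ as $\varepsilon\to0$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Sigma$, with norm $\|\cdot\|$. We use three standard facts.

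- **(F1)** $\mathcal H$ is the Sobolev space of order $(5+d+p)/2$, with an equivalent norm [15]. It therefore embeds continuously in $C_b^{2,1/2}$.
- **(F2)** The paths of $f$ are locally $C^{2,1/4}$ [16].
- **(F3)** On bounded sets, derivatives of $\Sigma(z,z')$ of order at most six are $O(1/|z-z'|)$ off the diagonal. Indeed, $(1+r+r^2/3)e^{-r}=E_0(r^2)+r^5E_1(r^2)$ with $E_0,E_1$ entire.

On $\mathcal E$ the steady state is unique, and $h$ is $C^2$ by the implicit function theorem. Put $z(x)=(x,R(x,h(x)))$ and $\Gamma=z(\mathcal X)$.

The map $(x,y)\mapsto(x,R_1(x,y))$ is a diffeomorphism onto an open set. Multiplying the last component of its inverse by a cutoff gives $\phi_0\in C_c^\infty\subset\mathcal H$ with $\phi_0^R(x,y)=y$ near the graph of $h$. Hence, on $\mathcal E$,
$$\phi_0=f\ \text{ on }\Gamma,\qquad\lambda_x(\phi_0)=1.\tag{8}$$

For $n\ge2$, let $\delta=1/n$, $G_n=\{0,\delta,\dots,1\}^d$ and $N=\lceil n^{2/3}(\log n)^{1/3}\rceil$. On a grid line $x_0,\dots,x_n$ parallel to the first axis, define the quadratic extrapolations
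$$c_j=3h(x_{j-1})-3h(x_{j-2})+h(x_{j-3}),\qquad3\le j\le n.$$
A *block* is a set of $N$ consecutive such indices on one line. Constants $C$ may depend on $f$, $R$ and $\Sigma$, but not on $n$, $\phi$ or the designs.

### B.2 Supporting lemmas

We first show that the steady state cannot be extrapolated too well. The variance estimate is a standard local nondeterminism argument (cf. [17]).

**Lemma 3 (Roughness).** *There is $c_*>0$ such that, almost surely on $\mathcal E$ and for all large $n$, at least half the indices of every block satisfy $|h(x_j)-c_j|\ge c_*\delta^{5/2}$.*

*Proof.* Fix a line, and let $\mathcal F_j$ be generated by the functions $f(x_i,\cdot)$ with $i\le j$. For fixed $u$, take a smooth bump $\psi$ of height $1$ and radius $\delta$ centered at $(x_j,u)$. It vanishes on all earlier slices, and $\|\psi\|^2=O(\delta^{-5})$ by (F1). Therefore
$$\operatorname{Var}\big(f(x_j,u)\mid\mathcal F_{j-1}\big)\ge\|\psi\|^{-2}\ge c\,\delta^5,$$
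with a deterministic $c>0$ independent of $u$.

Since $c_j$ is $\mathcal F_{j-1}$-measurable, the residual $r_j=f^R(x_j,c_j)-c_j$ is conditionally Gaussian with at least this variance. Choose $c_*$ so that
$$\mathbb P\big(|r_j|<2c_*\delta^{5/2}\mid\mathcal F_{j-1}\big)\le1/16.$$

Each $r_j$ is $\mathcal F_j$-measurable. So the probability that this happens for at least half of a given block is at most $2^N16^{-N/2}=2^{-N}$. There are at most $(n+1)^d$ blocks, and the Borel–Cantelli lemma applies.

On $\mathcal E$, the map $y\mapsto f^R(x_j,y)-y$ is $2$-Lipschitz and vanishes at $h(x_j)$. Hence $|h(x_j)-c_j|\ge|r_j|/2$. ∎

The next lemma is the main step. It says that values on $\Gamma$ control a derivative transverse to $\Gamma$, which is impossible for a smooth surface.

**Lemma 4 (Values control the gain).** *Almost surely on $\mathcal E$, for all $n\ge2$ and $\phi\in\mathcal H$,*
$$\sup_{x\in\mathcal X}|\lambda_x(\phi)|\le C\Big(\frac{\log n}{n}\Big)^{1/3}\|\phi\|+Cn^{5/2}e_n(\phi),\qquad e_n(\phi)=\max_{x\in G_n}|\phi(z(x))|.$$

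*Proof.* By (F1), enlarging $C$ covers any finite set of $n$, so take $n$ large. Fix $x$ and a block within distance $CN\delta$ of it. Parametrize its line as $x(\tau)$, where $\tau$ is the first coordinate.

Let $P_j(\tau)$ be the quadratic interpolating $h$ at $x_{j-3},x_{j-2},x_{j-1}$, so $P_j(j\delta)=c_j$. Since $h\in C^2$, we have $|c_j-h(x_j)|\le C\delta^2$, and the curves
$$\pi_j(\tau)=\big(x(\tau),R(x(\tau),P_j(\tau))\big),\qquad(j-3)\delta\le\tau\le j\delta,$$
have uniformly bounded derivatives up to order three. Define functionals on $\mathcal H$ by
$$\Delta_j\phi=\sum_{i=0}^3(-1)^i\binom3i\phi\big(\pi_j((j-i)\delta)\big).$$

A third difference of a $C^{2,1/2}$ function is $O(\delta^{5/2})$, so (F1) gives $\|\Delta_j\|\le C\delta^{5/2}$. If $|j-l|\ge4$, the curves $\pi_j$ and $\pi_l$ are at least $(|j-l|-3)\delta$ apart. Then (F3) gives
$$|\langle\Delta_j,\Delta_l\rangle|\le\delta^6\sup\big|\partial_\tau^3\partial_{\tau'}^3\Sigma(\pi_j(\tau),\pi_l(\tau'))\big|\le\frac{C\delta^5}{|j-l|}.$$
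The Gram matrix thus has absolute row sums at most $C\delta^5\log n$. Summing over the block,
$$\sum_j(\Delta_j\phi)^2\le C\delta^5\log n\,\|\phi\|^2.$$

By Lemma 3, some index $j$ in the block satisfies both
$$|h(x_j)-c_j|\ge c_*\delta^{5/2}\qquad\text{and}\qquad|\Delta_j\phi|\le C\delta^{5/2}\sqrt{\frac{\log n}{N}}\,\|\phi\|.$$
The terms $i=1,2,3$ of $\Delta_j\phi$ are evaluated on $z(G_n)$. Hence
$$|\phi^R(x_j,c_j)-\phi^R(x_j,h(x_j))|\le|\Delta_j\phi|+8e_n(\phi).$$
The mean value theorem gives a point $y'$ between $c_j$ and $h(x_j)$ with
$$|\partial_y\phi^R(x_j,y')|\le C\sqrt{\frac{\log n}{N}}\,\|\phi\|+Cn^{5/2}e_n(\phi).$$

By (F1), moving from $(x_j,y')$ to $(x,h(x))$ changes this derivative by at most $CN\delta\|\phi\|$. Both $\sqrt{(\log n)/N}$ and $N\delta$ are $O((\log n/n)^{1/3})$. ∎

In the plane, the second derivative remains free. We show this by a Whitney-type construction.

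**Lemma 5 (Free curvature).** *Let $d=p=1$. Almost surely on $\mathcal E$, for each $x$ there is $\phi\in\mathcal H$ with $\phi|_\Gamma=0$ and $\partial_y^2\phi^R(x,h(x))\ne0$.*

*Proof.* By (F2), there is a compactly supported $\Theta\in C^{2,1/4}$ equal to $f-\phi_0$ near $\Gamma$. By (8), $\Theta|_\Gamma=0$ and $\lambda_x(\Theta)=\lambda_x(f)-1\ne0$. So $|\partial_u\Theta|$ is bounded below on a small square around $z(x)$. Let $\chi_0$ be a smooth cutoff supported in that square and equal to $1$ near $z(x)$.

Let $\Theta_j$ be the convolution of $\Theta$, at scale $2^{-j}$, with a smooth compactly supported kernel of integral $1$ whose first and second moments vanish. The standard estimates are
$$\|\partial^r(\Theta_{j+1}-\Theta_j)\|_\infty\le C_r2^{j(r-9/4)}\ \ (r\ge0),\qquad\|\partial^r\Theta_j\|_\infty\le C_r2^{j(r-1)}\ \ (r\ge1).$$
In particular $\Theta_j\to\Theta$ in $C^2$, and $2^j|\Theta_j|<1$ on $\Gamma$ for all $j\ge j_0$, for some $j_0$.

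Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
$$\phi=\chi_0\Theta_{j_0}^2+\sum_{j\ge j_0}\chi_0\,\chi(2^j\Theta_j)\,(\Theta_{j+1}+\Theta_j)(\Theta_{j+1}-\Theta_j).$$
The $j$th term is supported in the part of the square where $|\Theta|\le C2^{-j}$, which has area $O(2^{-j})$. There $|\Theta_{j+1}+\Theta_j|=O(2^{-j})$, so the term's derivatives of order $r$ are $O(2^{j(r-13/4)})$. Its Sobolev norm of integer order $r$ is thus $O(2^{j(r-15/4)})$. Interpolating between $r=3$ and $r=4$ bounds its norm of order $7/2$ by $O(2^{-j/4})$. The series therefore converges in $\mathcal H$, and hence in $C^2$.

Each partial sum telescopes to $\chi_0\Theta_{j+1}^2$ near $\Gamma$. So $\phi$ and $\chi_0\Theta^2$ have the same derivatives up to order two on $\Gamma$. Consequently $\phi|_\Gamma=0$ and $\partial_y^2\phi^R(x,h(x))=2\lambda_x(\Theta)^2>0$. ∎

### B.3 Main theorem

Let $\hat f_t$ be a node-wise posterior sample after $t$ converged runs, and define
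$$M_t=\sup_{x\in\mathcal X}\mathbb E\big(\lambda_x(\hat f_t)-1\big)^2.$$
The expectation is over the sample and any observation noise, with $f$ and the designs held fixed.

**Theorem 4.** *In the setting of B.1, the following hold almost surely on $\mathcal E$.*

1. *If $\sigma=0$ and the first $t$ designs include $G_n$, then $M_t\le C(\log n/n)^{2/3}$.*
2. *If $\sigma=0$, then $M_t\to0$ for every dense design sequence, however it is chosen.*
3. *If $\sigma>0$, then $M_t\to0$ for every deterministic dense design sequence.*

*In case 2, any constants satisfying (A4) for all $t$ have $\rho(A)\ge1$.*

*Proof.* Fix $x$, and let $\ell\in\mathcal H$ represent $\lambda_x$. Let $z_1,\dots,z_t\in\Gamma$ be the recorded inputs, dropping repetitions if $\sigma=0$, and let $\mathbf K$ be their kernel matrix. Put
$$\alpha=(\mathbf K+\sigma^2I)^{-1}(\ell(z_i))_i,\qquad\psi=\ell-\sum_i\alpha_i\Sigma(\cdot,z_i).$$
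Then $\psi(z_i)=\sigma^2\alpha_i$. The regression formulas give $\lambda_x(\hat f_t)$ the mean $\sum_i\alpha_iy_i$ and the variance
$$V=\lambda_x(\psi)=\|\psi\|^2+\sigma^2|\alpha|^2.$$

By (8), $y_i=\phi_0(z_i)+\epsilon_i$, so the mean equals $1-\langle\psi,\phi_0\rangle+\sum_i\alpha_i\epsilon_i$. In all three cases,
$$\mathbb E\big(\lambda_x(\hat f_t)-1\big)^2\le(2+\|\phi_0\|^2)\,V.$$

It remains to bound $V$. If $V>0$, the function $\phi=\psi/\sqrt V$ satisfies
$$\|\phi\|\le1,\qquad\sum_i\phi(z_i)^2\le\sigma^2,\qquad\lambda_x(\phi)=\sqrt V.$$
In case 1 we have $e_n(\phi)=0$, and Lemma 4 gives the claim.

In cases 2 and 3, fix $n$ and $r>0$. Let $N_t$ be the least number of designs within distance $r$ of a point of $G_n$, so $N_t\to\infty$. Since $\phi\circ z$ is $C$-Lipschitz,
$$e_n(\phi)\le Cr+\sigma/\sqrt{N_t}.$$
Apply Lemma 4 and let $t\to\infty$, then $r\to0$, then $n\to\infty$. All bounds are uniform in $x$.

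For the last claim, regard $y,u_1,\dots,u_p$ as the nodes and let $\mu_t$ be the posterior mean. The chain rule and the Cauchy–Schwarz inequality give
$$\lambda_x(\mu_t)^2\le\Big(\sum_iL_{y\leftarrow u_i}^2\Big)\Big(\sum_iL_{u_i\leftarrow y}^2\Big)=\rho(A)^2.$$
The left side tends to $1$. ∎

### B.4 Corollary on spurious steady states

**Corollary 2.** *Let $d=p=1$ and $\sigma=0$, and let the designs be dense. Almost surely on $\mathcal E$, every $x\in\mathcal X$ satisfies*
$$\lim_{r\downarrow0}\ \liminf_{t\to\infty}\ \mathbb P\big\{y=\hat f_t^R(x,y)\text{ has a solution with }|y-h(x)|>r\big\}=1,$$
*where the probability is over the sample.*

*Proof.* Hold $f$ and the inputs $z_i$ fixed, and let $W$ be a fresh prior draw. Realize the samples as
$$\hat f_t=\mu_t+W-\mathbb E[W\mid W(z_1),\dots,W(z_t)].$$
By (8), $\mu_t$ is the projection of $\phi_0$ onto the span of the $\Sigma(\cdot,z_i)$. Convergence of projections and Banach-space martingale convergence give $\hat f_t\to\hat f_\infty$ almost surely, in $C^2$ on compact rectangles. By density, the centered part of $\hat f_\infty$ has reproducing kernel Hilbert space $\{\phi\in\mathcal H:\phi|_\Gamma=0\}$.

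Put $\Phi_t(y)=\hat f_t^R(x,y)-y$. Interpolation and density give $\Phi_\infty(h(x))=0$, and Theorem 4 gives $\Phi_\infty'(h(x))=0$. By Lemma 5, $\Phi_\infty''(h(x))$ is a nondegenerate Gaussian variable, so it is almost surely nonzero. The event
$$\Phi_\infty(h(x)+r)>0\quad\text{or}\quad\Phi_\infty(h(x)-r)<0$$
therefore has probability tending to $1$ as $r\downarrow0$.

On this event the same inequality holds for $\Phi_t$ when $t$ is large. Since $R$ is bounded, $\Phi_t(y)\to\mp\infty$ as $y\to\pm\infty$. Thus $\Phi_t$ has a zero farther than $r$ from $h(x)$, and Fatou's lemma completes the proof. ∎
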